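# The generic cost region of entanglement assisted linear computation over large finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error computation of $Y=\mathbf V_1W_1+\dots+\mathbf V_kW_k\in\mathbb F_q^m$ over a noiseless quantum many-to-one network. Sender $i$ holds $W_i\in\mathbb F_q^{m_i}$. The senders share entanglement with each other but not with the receiver. The optimal communication cost is known for at most three senders and for special functions.

Let $n=\sum_i m_i$, with $m_i\le m\le n$. For every fixed number of senders and fixed dimensions, we prove that as $q\to\infty$ the optimal cost of almost every such problem tends to the cut-set bound of $\max\{m,n/2\}$ qudits per instance. For $n\ge 2m$, this lowers the cost $2n/3$ of Meng and Ramamoorthy to $n/2$. We determine the whole limiting cost region. We do so even when the random matrices are confined to senders holding at least $m$ columns in total, and the other matrices are arbitrary of full column rank.

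The protocols combine the usual $N$-Sum Box with nonlinear classical precoding. The precoder also yields a theorem about all problems: if two coefficient matrices satisfy the same integer polynomial relations up to a large degree and coefficient size, their optimal costs are nearly equal. Finally, for senders with one symbol each, we find exactly the dimensions in which $\mathbb F_q$-linear precoding generically meets the cut-set bound. It first fails with six senders and three outputs.

## I. Introduction

In many distributed systems, a central node needs a linear function of data held elsewhere and has no use for the data itself. When the senders hold independent data and communicate only with that node, classical coding gains little from this. Each sender must transmit every symbol on which the function depends.

Entanglement among the senders can reduce the traffic by up to a factor of two, through a distributed form of superdense coding. This effect was exploited in quantum private information retrieval [6] and was later isolated as the $N$-Sum Box [2]. The box computes functions with a special algebraic structure. This paper asks how much of the saving remains for a function with no structure.

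### A. Motivation and Background

In a Sum Box, each of $N$ entangled qudits is loaded with two symbols $x_j,z_j\in\mathbb F_q$ and sent to the receiver, Bob. He obtains $M_x\mathbf x+M_z\mathbf z$. The transfer matrices must satisfy the strong self-orthogonality (SSO) condition
$$M_xM_z^T-M_zM_x^T=0 .$$
Most matrices violate it. Yao and Jafar [4] asked whether the condition is a true information-theoretic limitation or an artifact of the construction. They proved that Sum Box protocols are optimal for three senders.

For more senders, Hu et al. [5] and Meng and Ramamoorthy [1] restore the SSO condition through linear precoding and additional qudits. Suppose there are $n$ input symbols and $m\le n/2$ output symbols. Over a large field, [1] computes almost every function with $2n/3$ qudits per instance, while the cut-set lower bound is $n/2$.

The same paper shows that two different problems can be cheaper to compute together than separately. Our starting point is that a *single* problem can benefit from this effect. A generic problem has a partner such that the pair can be computed at the cut-set cost. The senders can also disguise half of their instances as instances of the partner, at a vanishing loss in rate.

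### B. Illustrative Examples

**Example 1.** Six senders hold one symbol each, and Bob wants $\mathbf V_\beta W$, where
$$\mathbf V_\beta=[\,I_3\mid X_\beta\,],\qquad X_\beta=\begin{bmatrix}\beta&1&1\\1&\beta&1\\1&1&\beta\end{bmatrix}.$$
Assume $(\beta-1)(\beta+2)(2\beta+1)\ne0$. The cut-set bound is $3$. Remark 1 shows that every Sum Box scheme with $\mathbb F_q$-linear precoding costs at least $3+3/19$, at any block length.

Put $\beta'=-1-\beta$ and $\theta=\beta\beta'+2\neq0$. Then $X_\beta X_{\beta'}^T=\theta I_3$, so
$$\mathbf V_\beta\begin{bmatrix}-\theta I_3&0\\0&I_3\end{bmatrix}\mathbf V_{\beta'}^T=0 .$$
By Lemma 4 below, six qudits compute one instance of $\mathbf V_\beta$ together with one instance of $\mathbf V_{\beta'}$. The pair meets the cut-set bound, but Bob did not ask for the second function.

**Example 2.** Take $q=4$ and $\beta^2=\beta+1$, so that $\beta'=\beta^2$. Squaring is an automorphism of $\mathbb F_4$. If the senders square their symbols, $\mathbf V_{\beta'}$ returns the squares of the entries of $\mathbf V_\beta W$. The six qudits now compute two instances of $\mathbf V_\beta$, at the optimal cost of $3$. This is the familiar Hermitian construction [7] for the hexacode.

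**Example 3.** A prime field has no nontrivial automorphism, but one can be imitated. Suppose each input is written as $f(\beta)$, where $f$ is an integer polynomial of low degree with small coefficients. The sender feeds $f(\beta')$ to $\mathbf V_{\beta'}$. Each output then has the form $F(\beta')$, where $F$ is only slightly larger than the input polynomials, and the desired output is $F(\beta)$.

If $\beta'$ is not a root of any small nonzero polynomial, Bob can identify $F$ and evaluate it at $\beta$. Section V-A turns this idea into a precoder that accepts every input and loses almost no rate.

### C. Related Work

Yao and Jafar determined the capacity for sums with any number of senders [3] and for all linear functions with three senders [4]. We use the converse bounds of [4]. Our contribution to Theorem 1 is the matching achievability.

The closest earlier schemes are those of [1] and [5], which we compare with ours in Section VI. Lemma 4 is the auxiliary-qudit construction of [5], applied to two different matrices in the spirit of the direct-sum scheme of [1]. George and Doolittle [8] study related protocols for group operations.

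Signalling along monomials in the coefficients comes from asymptotic interference alignment [9]. Its version with bounded integer weights comes from real interference alignment [10], and was applied to compute-and-forward in [11]. Pairing a matrix with a complementary one is the idea of ergodic interference alignment [12]. There the channel varies and the complementary matrix eventually occurs, whereas our matrix is fixed.

Over large finite fields, alignment gives generic capacity results for two classical problems: symmetric linear computation broadcast [13], and Sun's symmetric distributed computation with overlapping observations [14]. Sun [15] also shows, for a classical problem, that ranks do not determine capacity and that codes built from the Frobenius map can beat $\mathbb F_q$-linear codes. Nonlinear codes over prime fields were used for repair by Con and Tamo [16]. In this paper monomials serve a different purpose, which is to exchange one coefficient matrix for another.

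Two ideas come from additive combinatorics. Our precoder rests on a Freiman isomorphism at a scale chosen by pigeonholing, both standard tools [17]. The obstruction to linear precoding is the square-independence condition of Gowers and Wolf [18]. Manners' counterexample for six linear forms in three variables [19, Theorem 1.7] suggested to us that a large prime field can imitate a field with an automorphism.

### D. Contribution and Organization

All asymptotic statements keep the dimensions fixed.

1. We determine the limit, as $q\to\infty$, of the cost region of almost every problem, for any number of senders. It suffices that senders holding at least $m$ columns have random matrices (Theorem 1).
2. We show that the small polynomial relations among the coefficients approximately determine the cost region of every problem (Theorem 2).
3. For one symbol per sender and random coefficients over a large field, we determine when linear precoding meets the cut-set bound (Theorem 3).

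Section II gives the model and Section III states the results. Section IV collects the tools, and Section V contains the proofs. Section VI compares with earlier schemes, and Section VII concludes.

## II. Problem Formulation

We use the model of [1]. A linear combination (LC) problem is a matrix
$$\mathbf V=[\mathbf V_1|\cdots|\mathbf V_k]\in\mathbb F_q^{m\times n},\qquad \mathbf V_i\in\mathbb F_q^{m\times m_i}.$$
For $i\in[k]=\{1,\dots,k\}$, the sender Alice$_i$ holds an arbitrary vector $W_i\in\mathbb F_q^{m_i}$. Bob wants $\sum_i\mathbf V_iW_i$. The matrix is known to all parties and is the same in every instance. Throughout, $1\le m_i\le m\le n$, and logarithms have base two.

**Assumption 1.** Each $\mathbf V_i$ has rank $m_i$, and $\mathbf V$ has rank $m$.

Every problem reduces to one of this form [1, Remark 1]. We indicate where the assumption is used.

### A. Communication Model and Coding Schemes

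A scheme for $L$ instances starts from a joint state of systems $\mathcal Q_1,\dots,\mathcal Q_k$ that does not depend on the data. The system $\mathcal Q_i$ consists of $\delta_i$ qudits of dimension $q$.

Alice$_i$ applies to $\mathcal Q_i$ a unitary that depends on her $L$ data vectors, and sends it to Bob. Bob measures the received systems and applies a deterministic map to the outcome. His output must equal the $L$ function values with probability one, for all data.

### B. Cost Region and Optimal Total Cost

The cost tuple of a scheme is $\Delta=(\delta_1/L,\dots,\delta_k/L)$. The *cost region* $\mathfrak D(\mathbf V)$ is the closure of the set of all cost tuples. The optimal total cost is
$$\Gamma^*(\mathbf V)=\min_{\Delta\in\mathfrak D(\mathbf V)}\sum_i\Delta_i .$$
The region is convex, by time sharing. It is closed upward, because senders may add idle qudits.

### C. Baseline Bounds

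Sending all the data shows that $\Gamma^*(\mathbf V)\le n$. Under Assumption 1, $n$ is the optimal classical cost [1, Proposition 1].

For $\mathcal K\subseteq[k]$, let $\operatorname{rk}(\mathcal K)$ denote the rank of $[\mathbf V_i]_{i\in\mathcal K}$.

**Lemma 1** (Yao and Jafar [4, Theorems 1 and 2]). Under Assumption 1, every $\Delta\in\mathfrak D(\mathbf V)$ satisfies the cut-set bounds
$$\Delta_i\ge m_i/2\quad(i\in[k]),\qquad \sum_i\Delta_i\ge m. \tag{1}$$
For every partition $\mathcal K_1,\dots,\mathcal K_b$ of $[k]$ with $b\ge1$, it also satisfies
$$2\sum_i\Delta_i\ \ge\ m-\operatorname{rk}([k]\setminus\mathcal K_1)+\sum_{j=1}^b\operatorname{rk}(\mathcal K_j). \tag{2}$$

In particular, $\Gamma^*(\mathbf V)\ge\max\{m,n/2\}$ under Assumption 1.

## III. Statement of Results

### A. The Generic Cost Region

**Theorem 1.** Fix $k,m,m_1,\dots,m_k$, and a set $\mathcal G\subseteq[k]$ with
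$$g:=\sum_{i\in\mathcal G}m_i\ge m.$$
There are constants $c$ and $q_0$, depending only on $m$ and $n$, such that the following holds for every prime power $q\ge q_0$.

Let the matrices $\mathbf V_i$ with $i\notin\mathcal G$ be arbitrary of full column rank. Let $\rho$ be their joint rank, with $\rho=0$ if there are none. Define
$$s=\max\{0,\ 2m-g-\rho\},\qquad \epsilon_q=\frac{c\,\log\log q}{(\log q)^{1/(mn+1)}},$$
$$\mathfrak R=\Big\{\Delta:\ \Delta_i\ge\frac{m_i}2\text{ for all }i,\quad \sum_i\Delta_i\ge\frac{n+s}2\Big\}.$$
Draw the matrices $\mathbf V_i$ with $i\in\mathcal G$ independently and uniformly. Then, with probability at least $1-q^{-1/2}$,
$$(1+\epsilon_q)\,\mathfrak R\ \subseteq\ \mathfrak D(\mathbf V)\ \subseteq\ \mathfrak R .$$

For $\mathcal G=[k]$, the region $\mathfrak R$ is the cut-set region (1). This gives the following.

**Corollary 1.** For fixed dimensions and $q\ge q_0$, all but a fraction $q^{-1/2}$ of the matrices $\mathbf V\in\mathbb F_q^{m\times n}$ satisfy
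$$\max\{m,n/2\}\ \le\ \Gamma^*(\mathbf V)\ \le\ (1+\epsilon_q)\max\{m,n/2\}.$$

#### Discussion of Theorem 1

**D1. The generic gain.** In the limit, the gain over classical communication is $\min\{2,n/m\}$ for almost every function. The SSO condition causes no loss beyond the cut-set bounds.

**D2. Few random columns suffice.** If $g\ge2m$, every sender approaches half of her classical cost, whatever the other matrices are. The same holds if $g\ge m$ and the other matrices jointly have rank $m$.

**D3. Scope.** The probability concerns only the choice of $\mathbf V$, and the schemes have zero error. All large fields are covered, including prime fields. The bound $\epsilon_q$ decreases very slowly, and the theorem says nothing about a fixed small field. We do not claim that the precoders are computationally efficient.

**D4. The hypothesis $g\ge m$ is needed.** For $g=m-1$, the dimensions and $\rho$ no longer determine the limit. Take $m\ge2$ and $2m$ senders with one column each. Let $m-1$ columns be random, and let the others be the unit vectors $e_1,e_1,e_2,\dots,e_m$.

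Apply (2) with $\mathcal K_1$ consisting of the holders of $e_2,\dots,e_m$ and one random sender, and with all other parts singletons. With high probability this gives $\Gamma^*\ge m+\tfrac12$. For most other choices of the $m+1$ fixed columns, which also have rank $m$, Corollary 1 gives $\Gamma^*=m+o(1)$ with high probability.

### B. Problems with the Same Polynomial Relations

Introduce an indeterminate $t_{aj}$ for each of the $d=mn$ entries of an $m\times n$ matrix.

**Definition 1.** For an integer $h\ge0$, let $\mathcal P_h$ be the set of polynomials in $\mathbb Z[t_{aj}]$ with total degree at most $h$ whose coefficients have absolute values summing to at most $(2n)^h$. For a matrix $\mathbf V$ over a finite field, put
$$\operatorname{Rel}_h(\mathbf V)=\{f\in\mathcal P_h: f(\mathbf V)=0\}.$$
For $h\ge1$, put $\lambda_h=(\log|\mathcal P_h|)^{1/h}$.

There are at most $(h+1)^d$ monomials, and each coefficient has at most $(3n)^{h+1}$ possible values. Hence
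$$\log|\mathcal P_h|\le(h+1)^{d+1}\log(3n). \tag{3}$$
For fixed $m$ and $n$, it follows that $1\le\lambda_h=1+O(\log h/h)$ as $h\to\infty$.

**Theorem 2.** Let $\mathbf V\in\mathbb F_q^{m\times n}$ and $\mathbf V'\in\mathbb F_{q'}^{m\times n}$ be LC problems with the same $m_1,\dots,m_k$. The fields may differ. If $\operatorname{Rel}_h(\mathbf V)=\operatorname{Rel}_h(\mathbf V')$ for some $h\ge1$, then
$$\lambda_h\,\mathfrak D(\mathbf V')\subseteq\mathfrak D(\mathbf V)\qquad\text{and}\qquad\lambda_h\,\mathfrak D(\mathbf V)\subseteq\mathfrak D(\mathbf V').$$

Theorem 2 needs neither randomness nor Assumption 1. It shows that limiting costs exist for many families outside Theorem 1, including fixed integer matrices and arbitrary sparsity patterns.

**Corollary 2.** Fix the dimensions, prescribe integer values for some entries of the matrix, and leave the rest free. For a prime $p$, form $\mathbf V^{(p)}$ by reducing the prescribed entries modulo $p$ and drawing the free entries independently and uniformly from $\mathbb F_p$. Then $\Gamma^*(\mathbf V^{(p)})$ converges in probability to a constant as $p\to\infty$.

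### C. The Limits of Linear Precoding

Call a scheme *linear* if it consists of $\mathbb F_q$-linear maps at the senders, a Sum Box over $\mathbb F_q$, and an $\mathbb F_q$-linear map at Bob. The block length and the number of auxiliary qudits are unrestricted. The schemes of [1] and [5] are linear. Let $\Gamma^{\rm lin}(\mathbf V)$ be the infimum of the total cost over linear schemes.

**Theorem 3.** Fix $k\ge m$, let $m_i=1$ for all $i$, and put $r=\min\{m,k-m\}$. For uniformly random $\mathbf V\in\mathbb F_q^{m\times k}$, the following holds with probability $1-O(1/q)$.

(a) If $k\le\binom{r+1}2$, then $\Gamma^{\rm lin}(\mathbf V)\ge\max\{m,k/2\}+\dfrac1{2k+1}$.

(b) If $k>\binom{r+1}2$, then $\Gamma^{\rm lin}(\mathbf V)=\max\{m,k/2\}$.

The gap in (a) does not depend on $q$. By Corollary 1, linear schemes are therefore strictly suboptimal for almost all problems of those dimensions over large fields.

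For $m\ge3$ generic outputs, linear schemes need more than $\binom{m+1}2$ one-symbol senders to reach the factor-two gain. With nonlinear precoding, $2m$ senders suffice in the limit.

## IV. Preliminaries

### A. Counting Facts

We use the Schwartz–Zippel lemma repeatedly. It states that a nonzero polynomial of total degree at most $h$ over $\mathbb F_q$ vanishes at a uniformly random point with probability at most $h/q$.

The next lemma contains two standard random-coding arguments. Here $S^\tau$ is the set of vectors of length $\tau$ with entries in $S$.

**Lemma 2.** Let $S\subseteq\mathbb F_q$ contain $0$ and $1$.

(a) For every $L\ge1$, there are an integer $\tau$ and a matrix $C\in\mathbb F_q^{L\times\tau}$ such that $\{Cz:z\in S^\tau\}=\mathbb F_q^L$ and
$$\tau\le\frac{L\log q}{\log|S|}+\log(L\log q)+3 .$$

(b) If $|S|^\tau\le q^{L}$, there is a matrix $C\in\mathbb F_q^{L\times\tau}$ such that $Cz\neq0$ for every nonzero $z\in S^\tau$.

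*Proof.* For uniform $C$ and fixed $z\ne0$, we have $\Pr[Cz=0]=q^{-L}$. Part (b) follows by a union bound over fewer than $q^L$ vectors.

For (a), put $\tau_0=\lceil L\log q/\log|S|\rceil$ and $\sigma=|S|^{\tau_0}\ge q^L$. For uniform $C_0\in\mathbb F_q^{L\times\tau_0}$, the expected number of ordered pairs $z,z'\in S^{\tau_0}$ with $C_0z=C_0z'$ is at most
$$\sigma+\sigma^2q^{-L}\le2\sigma^2q^{-L}.$$
Fix a $C_0$ that meets this bound. By the Cauchy–Schwarz inequality, $C_0S^{\tau_0}$ has at least $q^L/2$ elements.

Now append columns one at a time. Suppose the current image $I$ misses a fraction $\mu$ of $\mathbb F_q^L$. After appending a column $y$, the image contains $I\cup(I+y)$. For uniform $y$, this set misses a fraction $\mu^2$ on average, so some $y$ does at least as well.

After $\lceil\log(L\log q)\rceil+1$ steps, the missed fraction is at most $q^{-2L}$. It is therefore zero. ∎

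### B. The $(\kappa,N)$-Sum Box Protocol

**Lemma 3** ([2]; see also [1, Section IV-B]). Let $M_x,M_z\in\mathbb F_q^{\kappa\times N}$ satisfy the SSO condition, with $\operatorname{rank}[M_x|M_z]=\kappa\le N$. There are a state of $N$ qudits and a measurement with the following property. If the Weyl operator $\mathsf X(x_j)\mathsf Z(z_j)$ is applied to qudit $j$ for each $j$, the measurement returns $M_x\mathbf x+M_z\mathbf z$ with certainty.

All our Sum Box constructions use the following form.

**Lemma 4.** Let $\mathbf V,\mathbf V'\in\mathbb F_q^{m\times n}$ have rank $m$ and the same column partition. Suppose an invertible diagonal matrix $P$ satisfies
$$\operatorname{rank}(\mathbf VP\mathbf V'^T)\le s.$$
Write $s=s_1+\dots+s_k$ with nonnegative integers $s_i$. Then one instance of $\mathbf V$ and one instance of $\mathbf V'$ can be computed together, with Alice$_i$ sending $m_i+s_i$ qudits.

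*Proof.* Write $-\mathbf VP\mathbf V'^T=RR'^T$ with $R,R'\in\mathbb F_q^{m\times s}$, and set
$$M_x=\begin{bmatrix}\mathbf VP&R\\0&0\end{bmatrix},\qquad M_z=\begin{bmatrix}0&0\\\mathbf V'&R'\end{bmatrix}.$$
Then $M_xM_z^T=0$, so the SSO condition holds. The matrix $[M_x|M_z]$ has rank $2m$. The row spaces of $[\mathbf VP|R]$ and $[\mathbf V'|R']$ are mutually orthogonal and have dimension $m$, so $2m\le n+s$. Thus Lemma 3 applies.

For data $W$ and $W'$, use the inputs $\mathbf x=(P^{-1}W,0)$ and $\mathbf z=(W',0)$. Bob obtains $\mathbf VW$ and $\mathbf V'W'$. For $j\le n$, both inputs of qudit $j$ are known to the owner of column $j$. The last $s$ qudits carry zeros and may be assigned to any senders. ∎

## V. Proofs of Results

We first construct the precoder on which Theorems 1 and 2 rest.

### A. A Precoder That Changes the Coefficients

**Proposition 1.** Let $\mathbf V=(v_{aj})$ and $\mathbf V'=(v'_{aj})$ satisfy the hypothesis of Theorem 2. For every $L$, there are an integer $L'$ and maps
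$$\phi:\mathbb F_q^L\to\mathbb F_{q'}^{L'},\qquad\psi:\mathbb F_{q'}^{L'}\to\mathbb F_q^L$$
such that, for all $a\in[m]$ and all $w_1,\dots,w_n\in\mathbb F_q^L$,
$$\psi\Big(\sum_{j=1}^nv'_{aj}\,\phi(w_j)\Big)=\sum_{j=1}^nv_{aj}\,w_j . \tag{4}$$
Moreover, as $L\to\infty$ with the two matrices fixed,
$$L'\log q'\le\lambda_hL\log q+O(\log L). \tag{5}$$

Here $w_j$ lists the $j$th input symbol of $L$ instances. A single sender holds it and can apply $\phi$. Identity (4) thus lets $L'$ instances of $\mathbf V'$ compute $L$ instances of $\mathbf V$.

*Proof.* **Step 1: choosing a scale.** For $0\le u\le h$, let
$$S_u=\{f(\mathbf V):f\in\mathcal P_u\},\qquad S'_u=\{f(\mathbf V'):f\in\mathcal P_u\}.$$
These sets contain $0$ and $1$. Hence
$$\prod_{u=1}^h\frac{\log|S'_u|}{\log|S'_{u-1}|}=\frac{\log|S'_h|}{\log|S'_0|}\le\log|\mathcal P_h|=\lambda_h^h .$$
Fix $u\in[h]$ whose factor is at most $\lambda_h$.

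The difference of two members of $\mathcal P_{u-1}$ lies in $\mathcal P_h$. By hypothesis, the two members agree at $\mathbf V$ exactly when they agree at $\mathbf V'$. Therefore $|S_{u-1}|=|S'_{u-1}|$, and
$$\log|S'_u|\le\lambda_h\log|S_{u-1}|. \tag{6}$$

**Step 2: choosing two matrices.** Apply Lemma 2(a) to $S_{u-1}$. This gives $C\in\mathbb F_q^{L\times\tau}$ that maps $S_{u-1}^\tau$ onto $\mathbb F_q^L$. Put
$$L'=\lceil\tau\log|S'_u|/\log q'\rceil .$$
Lemma 2(b) gives $C'\in\mathbb F_{q'}^{L'\times\tau}$ whose kernel contains no nonzero vector of $(S'_u)^\tau$. The bound on $\tau$ and (6) give (5).

**Step 3: encoding.** For each $w\in\mathbb F_q^L$, fix a vector of polynomials $f_w\in\mathcal P_{u-1}^\tau$ with $Cf_w(\mathbf V)=w$. Define
$$\phi(w)=C'f_w(\mathbf V').$$

**Step 4: decoding.** Given $a$ and $w_1,\dots,w_n$, form the vector of polynomials
$$F=\sum_{j=1}^nt_{aj}f_{w_j}.$$
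Then
$$\sum_jv'_{aj}\phi(w_j)=C'F(\mathbf V'),\qquad\sum_jv_{aj}w_j=CF(\mathbf V).$$
It remains to show that the first quantity determines the second.

Let $\tilde F$ arise from another row index and other inputs, and suppose $C'F(\mathbf V')=C'\tilde F(\mathbf V')$. Each entry of $F-\tilde F$ has degree at most $u$. Its coefficients have absolute values summing to at most $2n(2n)^{u-1}$. So each entry lies in $\mathcal P_u$.

The vector $(F-\tilde F)(\mathbf V')$ therefore lies in $(S'_u)^\tau$ and in the kernel of $C'$, so it is zero. Since the two matrices have the same relations in $\mathcal P_h$, we also have $(F-\tilde F)(\mathbf V)=0$.

Thus $\psi(C'F(\mathbf V')):=CF(\mathbf V)$ is well defined. Extend $\psi$ arbitrarily to the remaining points. ∎

### B. Theorem 1: Proof

To apply Proposition 1, we need a partner matrix that is itself generic.

**Lemma 5.** Let $q\ge3$, let $A$ be a possibly empty matrix with $m$ rows and rank $\rho$, and let $g\ge m$. Put $s=\max\{0,2m-g-\rho\}$. There are an invertible diagonal matrix $P_A$ and a random pair $(G,G')$ such that:

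(a) each of $G$ and $G'$ is uniform on the $m\times g$ matrices of rank $m$;

(b) $\operatorname{rank}(AP_AA^T+GG'^T)=s$ always.

*Proof.* We first choose $P_A$ so that $AP_AA^T$ has rank $\rho$. If $\rho=0$, any choice works. Otherwise, let $A_0$ consist of $\rho$ independent rows of $A$. By the Cauchy–Binet formula,
$$\det\big(A_0\operatorname{diag}(p_j)A_0^T\big)=\sum_{|I|=\rho}\det(A_{0,I})^2\prod_{j\in I}p_j ,$$
where $A_{0,I}$ has the columns indexed by $I$. This is a nonzero polynomial of degree at most one in each variable. Since $\mathbb F_q$ has at least two nonzero elements, the polynomial is nonzero at some point with all $p_j\ne0$. That point defines $P_A$.

Let $D_j$ be the $m\times m$ diagonal matrix with $j$ ones followed by zeros. Write
$$-AP_AA^T=HD_\rho H'^T$$
with $H$ and $H'$ invertible. Put $\ell=\rho+s=\max\{\rho,2m-g\}$. Then $\ell\le m$ and $2m-\ell\le g$.

Let $B\in\mathbb F_q^{m\times g}$ have as its rows the unit vectors $e_1,\dots,e_\ell,e_{m+1},\dots,e_{2m-\ell}$. Set
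$$G_0=H[\,I_m\mid0\,],\qquad G_0'=H'B .$$
Both matrices have rank $m$, and $G_0G_0'^T=HD_\ell H'^T$. Hence
$$AP_AA^T+G_0G_0'^T=H(D_\ell-D_\rho)H'^T,$$
which has rank $s$.

Finally, let $\Theta$ be a uniformly random invertible $g\times g$ matrix, and put
$$G=G_0\Theta,\qquad G'=G_0'\Theta^{-T}.$$
Then $GG'^T=G_0G_0'^T$, which gives (b). The matrix $\Theta^{-T}$ is also uniform, and invertible matrices act transitively from the right on the $m\times g$ matrices of rank $m$. This gives (a). ∎

*Proof of Theorem 1.* Order the senders so that $\mathbf V=[A|G]$, where $G$ collects the random columns.

**Step 1: parameters.** Let $h$ be the largest integer with
$$(h+1)^{d+1}\log(3n)\le\tfrac13\log q .$$
For large $q$, we have $1\le h\le\log q$, and $h$ is at least a positive constant times $(\log q)^{1/(d+1)}$. By (3), $|\mathcal P_h|\le q^{1/3}$. For a suitable $c$, therefore,
$$\lambda_h\le(\log q)^{1/h}\le1+\epsilon_q .$$

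**Step 2: typical matrices.** For $f\in\mathcal P_h$, let $f_A$ be the polynomial over $\mathbb F_q$, in the entries of $G$, obtained by substituting the entries of $A$. Call $G$ *typical* if $f_A(G)\ne0$ for every $f\in\mathcal P_h$ with $f_A$ a nonzero polynomial. Every typical $G$ has the same relation set,
$$\operatorname{Rel}_h([A|G])=\{f\in\mathcal P_h: f_A=0\}. \tag{7}$$
By the Schwartz–Zippel lemma, a uniform $G$ is atypical with probability at most $\xi:=hq^{-2/3}$. This bound holds for every $A$.

**Step 3: a typical partner.** A uniform $G$ has rank $m$ with probability at least $1-m/q\ge\frac12$. So at most a fraction $2\xi$ of the matrices of rank $m$ are atypical. In the pair of Lemma 5, both matrices are therefore typical with probability at least $1-4\xi$.

Call $G$ *good* if it is typical, has rank $m$, and there is a typical $G'$ of rank $m$ with
$$\operatorname{rank}(AP_AA^T+GG'^T)=s.$$
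By Lemma 5(a), at least a fraction $1-4\xi$ of the matrices of rank $m$ are good. Also, each random $\mathbf V_i$ fails to have full column rank with probability at most $m_i/q$.

Hence $G$ is good and Assumption 1 holds, except with probability at most
$$4\xi+(m+g)/q\le q^{-1/2}$$
for large $q$. Fix such a $G$ and its partner $G'$, and put $\mathbf V'=[A|G']$.

**Step 4: achievability.** Choose nonnegative integers $s_i$ with sum $s$. Lemma 4 applies with $P=\operatorname{diag}(P_A,I_g)$. By (7), Proposition 1 applies as well, with $q'=q$.

Given $L$, take $L'$ from Proposition 1 and run the protocol of Lemma 4 a total of $L'$ times. This computes $L'$ instances of $\mathbf V$ directly. It also computes $L'$ instances of $\mathbf V'$, which by (4) provide $L$ further instances of $\mathbf V$.

The cost of Alice$_i$ is $(m_i+s_i)L'/(L+L')$. By (5), its upper limit as $L\to\infty$ is at most
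$$\frac{\lambda_h}{1+\lambda_h}(m_i+s_i)\le(1+\epsilon_q)\frac{m_i+s_i}2 .$$
The region $\mathfrak R$ is the upward closure of the convex hull of the tuples $\big((m_i+s_i)/2\big)_{i\in[k]}$. Thus $(1+\epsilon_q)\mathfrak R\subseteq\mathfrak D(\mathbf V)$.

**Step 5: converse.** By (1), $\Delta_i\ge m_i/2$ for all $i$, so $2\sum_i\Delta_i\ge n$. Apply (2) with $\mathcal K_1=\mathcal G$ and all other parts singletons. Since $G$ has rank $m$, this gives
$$2\sum_i\Delta_i\ge(m-\rho)+m+(n-g).$$
Together the two bounds give $2\sum_i\Delta_i\ge n+s$. Hence $\mathfrak D(\mathbf V)\subseteq\mathfrak R$. ∎

### C. Theorem 2 and Corollary 2: Proofs

*Proof of Theorem 2.* Take a scheme for $L_0$ instances of $\mathbf V'$ in which Alice$_i$ sends $\delta_i$ qudits of dimension $q'$. Given $L$, run it $\lceil L'/L_0\rceil$ times, with the maps $\phi$ and $\psi$ of Proposition 1 before and after. This computes $L$ instances of $\mathbf V$.

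The system of Alice$_i$ embeds in
$$\Big\lceil\,\lceil L'/L_0\rceil\,\delta_i\,\frac{\log q'}{\log q}\Big\rceil$$
qudits of dimension $q$. Extend her unitaries by the identity on the unused subspace, and extend Bob's measurement arbitrarily.

By (5), her cost is at most $\lambda_h\delta_i/L_0+o(1)$ as $L\to\infty$. Taking closures gives the first inclusion. The second follows by symmetry. ∎

*Proof of Corollary 2.* Let $\mathcal Z_h$ be the set of $f\in\mathcal P_h$ that become the zero polynomial over $\mathbb Z$ when the prescribed entries are substituted. For fixed $h$ and large $p$, the other members of $\mathcal P_h$ remain nonzero modulo $p$ after this substitution. So $\operatorname{Rel}_h(\mathbf V^{(p)})=\mathcal Z_h$ with probability at least $1-h|\mathcal P_h|/p$.

Let $\mathcal C_h\subseteq[0,n]$ be the set of optimal costs of all matrices over finite fields whose relation set is $\mathcal Z_h$. These sets are nonempty and decrease with $h$. By Theorem 2, $\mathcal C_h$ has diameter at most $(\lambda_h-1)n$, so their closures shrink to a single point.

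For each $h$, the cost $\Gamma^*(\mathbf V^{(p)})$ lies in $\mathcal C_h$ with probability tending to one. It therefore converges in probability to that point. ∎

### D. Theorem 3: Proof and Discussion

Call vectors $y_1,\dots,y_k\in\mathbb F_q^b$ *square-independent* if the matrices $y_iy_i^T$ are linearly independent.

**Lemma 6.** If $y_1,\dots,y_k\in\mathbb F_q^b$ are square-independent, then for all $P_1,\dots,P_k\in\mathbb F_q^{L\times L}$ and all $j$,
$$\operatorname{rank}P_j\le b\cdot\operatorname{rank}\Big(\sum_iy_iy_i^T\otimes P_i\Big).$$

*Proof.* By linear independence, there is a $b\times b$ matrix $Q$ with $y_j^TQy_j=1$ and $y_i^TQy_i=0$ for $i\ne j$. Let $\Sigma$ denote the sum in the statement. Then
$$P_j=\sum_{a=1}^b(e_a^T\otimes I_L)\,\Sigma\,(Q^Te_a\otimes I_L).$$
Each term has rank at most $\operatorname{rank}\Sigma$. ∎

**Proposition 2.** Let all $m_i=1$, and let $\mathbf V=[v_1|\cdots|v_k]$ satisfy Assumption 1. Let $\mathbf U=[u_1|\cdots|u_k]$ be a matrix whose $k-m$ rows form a basis of $\ker\mathbf V$.

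(a) If the $v_i$ are square-independent, then $\Gamma^{\rm lin}(\mathbf V)\ge\dfrac k2+\dfrac{k}{2(2mk+1)}$.

(b) If the $u_i$ are square-independent, then $\Gamma^{\rm lin}(\mathbf V)\ge m+\dfrac{k-m}{k(k-m)+1}$.

*Proof.* Take a linear scheme for $L$ instances with $N=\sum_i\delta_i$ qudits. Absorb Bob's linear map into the transfer matrices, which preserves the SSO condition.

Let $M_i\in\mathbb F_q^{mL\times2\delta_i}$ consist of the $x$-columns and then the $z$-columns of Alice$_i$. Let $E_i\in\mathbb F_q^{2\delta_i\times L}$ be her precoder. With the outputs suitably ordered,
$$M_iE_i=v_i\otimes I_L,\qquad\sum_iM_iJ_iM_i^T=0,\qquad J_i=\begin{bmatrix}0&I_{\delta_i}\\-I_{\delta_i}&0\end{bmatrix}. \tag{8}$$
Since $v_i\ne0$, the matrix $E_i$ has rank $L$.

(a) Put $\eta_i=2\delta_i-L\ge0$ and $\eta=\sum_i\eta_i$. Append $\eta_i$ columns to $E_i$ to form an invertible matrix $\Theta_i$. Let $K_i=\Theta_i^{-1}J_i\Theta_i^{-T}$, and let $P_i$ be its upper left $L\times L$ block.

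Since $K_i$ is invertible, $\operatorname{rank}P_i\ge L-\eta_i$. The matrix $K_i-\operatorname{diag}(P_i,0)$ has rank at most $2\eta_i$. Hence
$$M_iJ_iM_i^T=(M_i\Theta_i)K_i(M_i\Theta_i)^T$$
differs from $v_iv_i^T\otimes P_i$ by a matrix of rank at most $2\eta_i$. By (8), $\sum_iv_iv_i^T\otimes P_i$ has rank at most $2\eta$.

Lemma 6 now gives $L-\eta_j\le2m\eta$ for every $j$. Summing over $j$ gives $kL\le(2mk+1)\eta$. The total cost is $k/2+\eta/(2L)$, so (a) follows.

(b) Put $M=[M_1|\cdots|M_k]$ and $J=\operatorname{diag}(J_1,\dots,J_k)$. By (8), $M$ has rank $mL$, so $\ker M$ has dimension $2N-mL$.

The column space of $JM^T$ has dimension $mL$ and lies in $\ker M$. It is orthogonal to all of $\ker M$ under the alternating form $(y,y')\mapsto y^TJy'$, because $J^TJ=I$. The restriction of this form to $\ker M$ thus has rank at most $2N-2mL$.

Stack the blocks $E_i(u_i^T\otimes I_L)$ into a matrix $\Phi$. Then $M\Phi=\mathbf V\mathbf U^T\otimes I_L=0$. With $P_i=E_i^TJ_iE_i$, it follows that
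$$\operatorname{rank}\Big(\sum_iu_iu_i^T\otimes P_i\Big)=\operatorname{rank}(\Phi^TJ\Phi)\le2N-2mL .$$
Sylvester's rank inequality gives $\operatorname{rank}P_j\ge2L-2\delta_j$. By Lemma 6,
$$L-\delta_j\le(k-m)(N-mL).$$
Sum over $j$ and write $\gamma=N/L-m$. We obtain $k-m-\gamma\le k(k-m)\gamma$, which is (b). ∎

*Proof of Theorem 3.* Assumption 1 holds with probability $1-O(1/q)$. If $r=0$, then $k=m$, and Lemma 4 with $\mathbf V'=\mathbf V$ and $s=m$ meets the cut-set bound. So assume $r\ge1$.

Let $Z=\mathbf V$ if $k\ge2m$, and $Z=\mathbf U$ otherwise. Then $Z$ has $r$ rows. Given that $\mathbf V$ has rank $m$, its kernel is a uniform subspace. With a random choice of basis, $Z$ is therefore uniform among the $r\times k$ matrices of rank $r$.

The symmetric $r\times r$ matrices form a space of dimension $\binom{r+1}2$. Over any field, it has a basis consisting of the matrices $e_ae_a^T$ and $(e_a+e_b)(e_a+e_b)^T$ with $a<b$. By the Schwartz–Zippel lemma, with probability $1-O(1/q)$, every set of $\min\{k,\binom{r+1}2\}$ columns of $Z$ is square-independent. Assume this holds.

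(a) Here all $k$ columns are square-independent. If $k\ge2m$, Proposition 2(a) gives a gap of at least $k/(2k^2+2)\ge1/(2k+1)$. If $k<2m$, Proposition 2(b) gives a gap of at least $1/(k+1)$.

(b) Here the square of each column of $Z$ lies in the span of the squares of the others. So no coordinate vanishes identically on the space of linear dependencies among the squares. For $q>k$, that space is not a union of $k$ proper subspaces. Hence $ZPZ^T=0$ for some invertible diagonal $P$.

If $Z=\mathbf V$, Lemma 4 with $\mathbf V'=\mathbf V$ and $s=0$ gives a linear scheme of cost $k/2$.

If $Z=\mathbf U$, the rows of $\mathbf UP$ are orthogonal to $\ker\mathbf V$. Thus $\mathbf UP=B\mathbf V$ for a matrix $B$ of rank $k-m$, and
$$B\,\mathbf VP^{-1}\mathbf V^T=\mathbf U\mathbf V^T=0 .$$
So $\mathbf VP^{-1}\mathbf V^T$ has rank at most $2m-k$, and Lemma 4 gives a linear scheme of cost $m$. In both cases, (1) is the matching lower bound. ∎

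**Remark 1.** In Example 1, take $\mathbf U=[-X_\beta|I_3]$. Consider a linear dependency among the squares of its columns. The three off-diagonal entries give a linear system in the first three coefficients, with determinant $\pm(1-\beta)^2(1+2\beta)\ne0$. Those coefficients vanish, and then the diagonal entries force the other three to vanish. Proposition 2(b) gives $\Gamma^{\rm lin}(\mathbf V_\beta)\ge3+3/19$.

## VI. Comparison with Prior Work

Table I lists the results that apply to any number of senders. The earlier schemes have the advantage of working over small fields.

**Table I.** Total cost per instance under Assumption 1.

| Result | Applicability | Cost |
|---|---|---|
| Classical optimum [1] | All problems | $n$ |
| Hu et al. [5] | All problems | $(n+\mathrm{Prob}_2)/2$, with $\mathrm{Prob}_2\le m$ |
| Scheme I of [1] | $n\ge2m$ | $(n+\mathrm{Prob}_1)/2$, with $\mathrm{Prob}_1\le\mathrm{Prob}_2$ |
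| Scheme II of [1] | $n\ge2m$, with a condition that is generic for large $q$ | $2n/3$ |
| Corollary 1 | Almost all problems, fixed dimensions, $q\to\infty$ | $(1+o(1))\max\{m,n/2\}$ |
| Cut-set bound [4] | All problems | At least $\max\{m,n/2\}$ |

*Comparison with optimized precoding.* The quantity $\mathrm{Prob}_2$ is the least rank of $\sum_i\mathbf V_iP_i\mathbf V_i^T$ over invertible matrices $P_i$. In the dimensions of Theorem 3(b), this optimization already meets the cut-set bound. In other dimensions it can leave a large gap.

**Proposition 3.** Fix $k\ge m$, let all $m_i=1$, and let $\mathbf V$ be uniform. With probability $1-O(1/q)$,
$$\mathrm{Prob}_2\ge m-\sqrt{2k}-1.$$

*Proof.* Let $\nu$ be the least positive integer with $\binom\nu2>k$, so that $\nu\le\sqrt{2k}+2$. We may assume $\nu\le m$. It suffices to exclude a $\nu$-dimensional subspace in the kernel of $\mathbf VP\mathbf V^T$, for every invertible diagonal $P$.

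Fix $P$ and such a subspace. After a change of basis, the subspace is spanned by the first $\nu$ unit vectors, and $\mathbf V$ is still uniform. Row $a$ of $\mathbf V$ must then be orthogonal, under the form $P$, to the first $\min\{a-1,\nu\}$ rows.

Expose the rows in order. The probability that they are independent and satisfy these conditions is at most $q^{-\binom\nu2-\nu(m-\nu)}$. There are at most $q^k$ choices of $P$ and at most $4q^{\nu(m-\nu)}$ subspaces, so the union bound gives at most $4/q$. The rows are dependent with probability at most $m/q$. ∎

Now take $k=2m$ senders with one symbol each. Scheme I of [1] cancels a matrix of rank
$$2\operatorname{rank}\Big(\sum_{i\ge2}p_iv_iv_i^T\Big)\ge2(\mathrm{Prob}_2-1)$$
using the $1+\mathrm{Prob}_1$ qudits of Alice$_1$. Each qudit contributes rank at most two, so $\mathrm{Prob}_1\ge\mathrm{Prob}_2-2$.

For almost all such problems over a large field, Scheme I and the scheme of [5] therefore cost at least $\frac32m-\sqrt m-\frac32$. Scheme II costs $\frac43m$. Corollary 1 gives a cost tending to $m$. For each sufficiently large $m$, the best of these earlier schemes is thus above the optimum by a factor tending to $4/3$ as $q\to\infty$.

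*Relation to the three-sender theorem.* The characterization in [4] is exact for every three-sender problem and is expressed through ranks. Theorem 1 is asymptotic and needs some random columns, but it allows any number of senders. It shows that the converse bounds of [4] remain tight in this regime.

*Relation to subadditivity.* The direct-sum gain in [1] arises when Bob wants two different functions. Proposition 1 makes such a gain available when he wants only one of them, provided the two matrices satisfy the same small polynomial relations.

## VII. Conclusions and Future Work

For fixed dimensions and large fields, the cut-set region is the limiting cost region of almost every LC problem. The quantum part of the protocol is an ordinary Sum Box. The improvement comes from classical precoding that is nonlinear over $\mathbb F_q$. In the dimensions of Theorem 3(a), no linear scheme can replace it.

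Several questions are not addressed here. We do not determine the true rate of convergence in Theorem 1, or give efficient precoders. We also do not find the cost of a random problem over a fixed field as the dimensions grow. Finally, Theorem 3 gives only an additive gap for linear schemes of unrestricted block length. It would be interesting to know whether the cost $4m/3$ of [1] is asymptotically the best linear cost for $2m$ generic one-symbol senders.
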